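# The Worst-case Order of Identification in Locally-identified SVARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much precision local identification guarantees in an $n$-variable Gaussian Structural Vector Autoregression (SVAR) with linear equality restrictions. A parameter point has order of identification $\kappa$ if a reduced-form error $\epsilon$ causes, locally and at worst, a structural error of size $\epsilon^{1/\kappa}$. We show that the largest order at a locally-identified point is $2^{\Theta(n^2)}$. The lower bound needs only $n(n-1)/2$ zero restrictions on the contemporaneous coefficients, which satisfy the rank condition almost everywhere. The exceptional point violates that condition but, with the diagonal normalized to be positive, no other point is observationally equivalent to it. For triangular restrictions meeting a sequential rank condition, the largest order is exactly $2^{n-1}$. At the points we construct, every confidence set with locally uniform coverage for a certain impact response has expected length at least a multiple of $T^{-1/(2\kappa)}$. Projection confidence sets attain this rate on compact parameter spaces.

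## I Introduction

Non-recursive SVARs are usually justified by counting restrictions and checking a rank condition at a randomly drawn parameter value. Bacchiocchi and Kitagawa (2025) (henceforth BK) study what can go wrong when these checks succeed. Several isolated structural points may share one reduced form. BK bound their number by $2^n$ for triangular restrictions and by $2^{n(n+1)/2}$ in general. They show how to compute all of them, and obtain confidence sets by projecting a confidence region for the reduced form. They do not establish how fast these sets shrink.

This paper determines how slow that rate can be. The rate depends on the *order of identification* $\kappa$, which is one where the rank condition holds but can be larger at identified points where it fails. Such points have measure zero in the models we construct. They still limit inference, because a finite sample cannot tell them from their neighbors.

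Our main result is that zero restrictions on $A_0$ alone can produce order $2^{cn^2}$, for a constant $c>0$ and all $n\geq65$. The model has exactly $n(n-1)/2$ zeros and passes the random rank check with probability one. With a positive diagonal for $A_0$, the identified set at the exceptional point is a singleton. We also show that no locally-identified point under linear equality restrictions has order above $3^{n^2}$. In the worst case, therefore, the order is exponential in the number of restrictions rather than in the number of variables.

Two further results apply to smaller systems. For triangular restrictions that meet the sequential rank condition of BK, the largest order is exactly $2^{n-1}$. With five variables, $10^{17}$ observations can be too few to distinguish an impact response of $0$ from one of $1/2$. If zeros are combined with restrictions equating two coefficients up to sign, the order can reach $2^{\lfloor(n+1)/4\rfloor^2}$.

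In each construction, no confidence set with locally uniform coverage improves on the rate $T^{-1/(2\kappa)}$, which BK's projection attains on compact parameter spaces.

### I.1 Related literature

Rothenberg (1971) shows that a rank condition is equivalent to local identification where the rank is locally constant. Rubio-Ramírez, Waggoner and Zha (2010) give conditions for global identification of SVARs. Drton, Foygel and Sullivant (2011) and Améndola et al. (2020) study identification in cyclic linear models, and Brandt et al. (2017) compute the degree of the orthogonal group. These results concern the uniqueness or number of solutions. The closest precursor of our examples is the tangency case in BK's bivariate model, which has order two. We know of no published determination of the worst-case order in SVARs.

Inference with a singular Jacobian is studied by Sargan (1983), Rotnitzky et al. (2000), Dovonon and Hall (2018) and Sentana (2024). Yang and Wu (2026) relate orders of this kind to minimax rates. The passage from an order to a rate is therefore not new. Ours uses Le Cam's two-point method and the identity of Pratt (1961). Gafarov, Meier and Montiel Olea (2025) establish uniform coverage of projection in SVARs.

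Our contribution is the size of the order, and it borrows four ideas. Repeated powering is the standard source of large exponents in polynomial systems (Kollár, 1999, Example 1), and Sturm (2000) obtains exponents like our triangular one for linear matrix inequalities. The upper bound applies a theorem of Gwoździewicz (1999). We extract many scalar products from one matrix product by adapting the degeneration of Strassen (1987). Finally, we use an identity of Hua (1949) to express the resulting system by zeros alone.

Section II sets out the framework and Section III gives two examples. Section IV states the bounds on the order, and Section V draws their consequences for inference. Section VI concludes. Appendix A contains three lemmas, and Appendix B the remaining proofs.

## II Econometric framework

Consider the model

$$A_0y_t=a+\sum_{j=1}^pA_jy_{t-j}+\varepsilon_t,\qquad t=1,\dots,T,\tag{1}$$

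with $y_t\in\mathbb R^n$, independent $\varepsilon_t\sim N(0,I_n)$ and fixed initial conditions. Write $A_+=(a,A_1,\dots,A_p)$ and $A=(A_0,A_+)$. The reduced form is $\phi(A)=(B,\Sigma)$, where $B=A_0^{-1}A_+$ and $\Sigma=(A_0'A_0)^{-1}$. With $\Sigma_{tr}$ the Cholesky factor of $\Sigma$, we have $A_0=Q'\Sigma_{tr}^{-1}$ for an orthogonal $Q=(q_1,\dots,q_n)$. The impact responses are the entries of $A_0^{-1}$.

As in BK, linear restrictions on structural coefficients or impulse responses take the form

$$\mathbf F(\phi)\,\mathrm{vec}\,Q=\mathbf c.\tag{2}$$

A point is *admissible* if it satisfies Eq. (2) and $A_0$ is invertible with strictly positive diagonal. We denote the admissible set by $\mathcal A_R$ and impose no other sign restrictions. Throughout, $A^*$ is an admissible point with a stable reduced form $\phi^*=(B^*,\Sigma^*)$, so $\mathbf F$ is analytic near $\phi^*$.

The *rank condition* of BK's Proposition 2 is

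$$\mathbf F(\phi)\,\mathrm{vec}(QH)\neq0\quad\text{for every skew-symmetric }H\neq0.\tag{3}$$

The restrictions are *triangular* if they split into blocks $\sum_{j\leq i}F_{ij}(\phi)q_j=\mathbf c_i$ with $n-i$ rows each. The *sequential rank condition* of BK's Proposition 3 is then

$$\mathrm{rank}\,\tilde F_{ii}=n-1\quad(i=1,\dots,n),\qquad \tilde F_{ii}=(F_{ii}(\phi)',q_1,\dots,q_{i-1})'.\tag{4}$$

### II.1 The order of identification

**Definition 1 (Identification at a point).** $A^*$ is *globally identified* if no other admissible point has reduced form $\phi^*$. It is *locally identified* if this holds within a neighborhood of $A^*$.

**Definition 2 (Locally just-identifying restrictions).** Restrictions are *locally just-identifying* if there are exactly $n(n-1)/2$ of them and Eq. (3) holds almost everywhere on $\mathcal A_R$.

**Definition 3 (Order of identification).** The order $\kappa(A^*)$ is the infimum of the $k\geq1$ for which some constant $C$ satisfies

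$$\|A-A^*\|^k\leq C\|\phi(A)-\phi^*\|\quad\text{for all }A\in\mathcal A_R\text{ near }A^*.\tag{5}$$

This is the Łojasiewicz exponent of the map from structural to reduced-form parameters. All our constructions restrict only $A_0$, so they work with any lag length and any stable $B^*$. We describe them by giving $A_0$, with $A_+=A_0B^*$ understood.

## III Higher-order identification: two examples

### III.1 A non-recursive New-Keynesian SVAR

BK's three-variable example imposes $a_{13}=a_{21}=a_{32}=0$. Let $S$ be the permutation matrix with ones at $(1,2)$, $(2,3)$ and $(3,1)$. The matrices $A_0(\tau)=e^\tau I_3+e^{-\tau}S$ are admissible, and

$$A_0(\tau)'A_0(\tau)=2\cosh(2\tau)I_3+S+S'.$$

A structural change of size $\tau$ moves the reduced form by only $O(\tau^2)$. Appendix A verifies that the order at $\tau=0$ is two.

### III.2 A triangular SVAR with calibrated restrictions

For $n\geq2$, impose

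$$a_{ij}=0\ \ (j\geq i+2),\qquad a_{11}=1,\qquad a_{i-1,i}+a_{ii}=1\ \ (2\leq i\leq n-1).\tag{6}$$

These restrictions are triangular. For $|\tau|<1$, define

$$s_{n-1}=\tau,\qquad s_{i-1}=\frac{s_i^2}{2-s_i^2},\qquad c_i=\sqrt{1-s_i^2},$$

so that $c_ic_{i-1}+s_{i-1}=1$. Starting from $r_1=e_1$, let

$$q_i=c_ir_i+s_ie_{i+1},\qquad r_{i+1}=-s_ir_i+c_ie_{i+1}\qquad(i<n),$$

and let $q_n=r_n$. Then $Q$ is orthogonal and $A_0(\tau)=Q'\,\mathrm{diag}(1/c_1,1,\dots,1)$ is admissible, with

$$\Sigma(\tau)=\mathrm{diag}(1-s_1^2,1,\dots,1),\qquad \big(A_0(\tau)^{-1}\big)_{n,n-1}=\tau.\tag{7}$$

Compare $\tau=0$ with $\tau=1/2$. The Kullback–Leibler divergence per observation is $\frac12[-s_1^2-\log(1-s_1^2)]\leq s_1^4/2$. By Pinsker's inequality, the two error probabilities of any test sum to at least $1/2$ whenever $T\leq s_1^{-4}$.

**Table 1.** Sample sizes at which impact responses of $0$ and $1/2$ cannot be reliably distinguished.

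| $n$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $1/s_1$ | 2 | 7 | 97 | 18,817 |
| $s_1^{-4}$ | 16 | 2,401 | 88,529,281 | $1.25\times10^{17}$ |

## IV Theory of higher-order identification in SVAR models

### IV.1 Upper bounds

**Proposition 1 (General upper bound).** *Under restrictions of the form (2), let $A^*$ be locally identified and let $d=n^2-\mathrm{rank}\,\mathbf F(\phi^*)$. Then $\kappa(A^*)\leq(3^d+1)/2$.*

*Proof.* See Appendix B. ∎

Every locally-identified point thus has finite order. Triangular restrictions allow a much smaller bound, which the example of Section III.2 attains.

**Proposition 2 (Sharp bound for triangular SVARs).** *Let $n\geq2$.*

*(i) If the restrictions are triangular and Eq. (4) holds at $A^*$, then $\kappa(A^*)\leq2^{n-1}$.*

*(ii) The restrictions in Eq. (6) are locally just-identifying. The point $A_0^*=I_n$ is globally identified, satisfies Eq. (4) and has order $2^{n-1}$.*

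*Proof.* See Appendix B. ∎

Eq. (3) fails at this point. The pointwise necessity of Eq. (3), and its equivalence with Eq. (4), as stated in BK's Propositions 2(i) and 3, therefore need a qualification such as Rothenberg's constant-rank assumption. BK's almost-everywhere check is unaffected.

### IV.2 Restrictions across equations

A triangular system loses at most one square root per shock. To lose more, we use one orthogonality condition for each squaring. Take $M=m^2$ unknowns $x_{ik}$, with $1\leq i,k\leq m$, and define

$$P_{ik}(x)=\sum_{\substack{1\leq i',k'\leq m\\ i'+k'=i+k}}x_{ik'}\,x_{i'k}.\tag{8}$$

This is the inner product of two vectors. The first holds row $i$ of $x$, with $x_{ik'}$ in position $k'-i$. The second holds column $k$, with $x_{i'k}$ in position $k-i'$. Hence $2m$ vectors generate all $m^2$ forms.

Number the cells by $\ell=(i-1)m+k$, and write $x_\ell$ and $P_\ell$ accordingly. The term with $k'=k$ is $x_\ell^2$. Every other term has $k'>k$ or $i'>i$, so it contains a variable with index above $\ell$. For this reason the system

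$$x_{\ell+1}=P_\ell(x)\quad(\ell=1,\dots,M),\qquad x_{M+1}=\delta,\tag{9}$$

behaves like $M$ successive squarings. If $\delta=0$, backward induction gives $x_M=\dots=x_1=0$. Yet there are solutions with $x_1=\tau$ and $\delta\approx\tau^{2^M}$.

**Proposition 3 (Lower bound with restrictions across equations).** *Let $n\geq3$ and $m=\lfloor(n+1)/4\rfloor$. There are locally just-identifying restrictions, each of the form $a_{ij}=0$ or $a_{ij}=\pm a_{hk}$, under which $A_0^*=I_n$ is globally identified and has order $2^{m^2}$.*

*Proof.* See Appendix B. ∎

At $n=15$ this already exceeds the triangular bound.

### IV.3 Zero restrictions

Proposition 3 copies coefficients from one position to another, which zero restrictions cannot do directly. Our main result shows that they still produce a quadratic exponent.

**Proposition 4 (Lower bound with zero restrictions only).** *Let $m\in\{1,2,4,\dots\}$, $n\geq50m+15$ and $\kappa=2^{m^2}$. There are $n(n-1)/2$ zero restrictions on off-diagonal entries of $A_0$, and an admissible point $A^*$, with the following properties.*

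*(i) The restrictions are locally just-identifying.*

*(ii) $A^*$ is globally identified and has order $\kappa$. Moreover, $(\Sigma^*)^{-1}=G'G$, where $G$ and $G^{-1}$ are unit triangular with entries in $\{0,\pm1\}$.*

*(iii) There is an admissible $\tilde A$ at which an impact response that is zero at $A^*$ exceeds $1/12$. For $T\leq16^{\kappa}$, the error probabilities of any test between $A^*$ and $\tilde A$ sum to at least $3/4$.*

*Proof.* See Appendix B. ∎

The form of $G$ shows that the effect does not come from tiny coefficients or a nearly singular covariance matrix.

The difficulty in the proof is to keep $n$ proportional to $m$. A zero in position $(i,j)$ makes $q_i$ orthogonal to column $j$ of $\Sigma_{tr}^{-1}$. All equations must therefore draw their linear relations from one common list of $n$ forms. Eq. (8) shifts each row by a different amount, and listing these shifts entry by entry would take about $m^2$ forms.

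We instead index positions by the powers of a generator of a finite field of characteristic two. A shift becomes a multiplication, which Hua's identity factors into three translations and three inversions. In the Walsh–Hadamard basis, a translation only changes signs. One list of $O(m)$ forms then serves for all the shifts.

Taking the largest allowed $m$ and applying Proposition 1 gives the growth rate.

**Corollary 1 (Worst-case order).** *Let $\kappa_n$ be the supremum of the orders of locally-identified points under restrictions of the form (2). Let $\kappa_n^0$ be the same supremum under locally just-identifying zero restrictions on $A_0$. For $n\geq65$,*

$$\Big(\frac{n-15}{100}\Big)^2\leq\log_2\kappa_n^0\leq\log_2\kappa_n\leq n^2\log_23.$$

## V Inference under higher-order identification

Let the parameter space $\Theta$ be a compact neighborhood of $A^*$ in $\mathcal A_R$. For a scalar finite-horizon impulse response $\eta$, the identified set is $IS_\eta(\phi)=\{\eta(A):A\in\Theta,\ \phi(A)=\phi\}$. Let

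$$\Theta_T=\{A\in\Theta:\|\phi(A)-\phi^*\|\leq T^{-1/2}\}.$$

We call confidence sets $CS_T$, assumed to have measurable graphs, *locally valid* at level $\alpha\in(0,1)$ if

$$\liminf_{T\to\infty}\ \inf_{A\in\Theta_T}\Pr\nolimits_A\big(\eta(A)\in CS_T\big)\geq\alpha.$$

The projection set $CS_T^p$ is the union of $IS_\eta(\phi)$ over a level-$\alpha$ confidence region for $\phi$, which we take to be the Wald ellipsoid.

**Proposition 5 (Attainable rates).**

*(i) Suppose finitely many points of $\Theta$ have reduced form $\phi^*$, and Eq. (5) holds at each of them with exponent $k$. Then $CS_T^p$ is locally valid. Under $A^*$, all its points lie within $O_p(T^{-1/(2k)})$ of $IS_\eta(\phi^*)$.*

*(ii) Let $A^*$ be the point in Proposition 2(ii), 3 or 4, and let $\kappa$ be its order. Then part (i) applies with $k=\kappa$. Moreover, there are an impact response $\eta$, a constant $c>0$ and, for large $T$, points $A_T\in\Theta_T$ satisfying Eq. (3), such that:*

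- *Every locally valid sequence of confidence sets eventually has expected Lebesgue measure at least $cT^{-1/(2\kappa)}$, under both $A^*$ and $A_T$.*
- *For large $T$, every estimator of the identified set has Hausdorff error at least $cT^{-1/(2\kappa)}$ with probability at least $3/8$, under $A^*$ or under $A_T$.*

*Proof.* See Appendix B. ∎

The lower bound applies even to sets that only aim to cover the true response, and even when $\Theta$ is a small neighborhood of $A^*$. Making projection less conservative can thus improve the constant at these points, but not the rate.

## VI Conclusion

Under linear equality restrictions, the worst-case order at a locally-identified point is $2^{\Theta(n^2)}$, and zero restrictions on $A_0$ suffice to reach this growth. Triangular restrictions with the sequential rank condition reduce it to exactly $2^{n-1}$. These orders occur only where Eq. (3) fails, which is a reason to examine the rank condition near the estimates as well as at random parameter values.

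We have not determined the constant in the quadratic exponent. Proposition 4 concerns growth in $n$: its construction overtakes the triangular bound only when $n$ is in the thousands. The largest order attainable with zero restrictions in small systems remains open.

## References

Améndola, C., P. Dettling, M. Drton, F. Onori and J. Wu (2020): "Structure Learning for Cyclic Linear Causal Models," arXiv:2006.05978.

Bacchiocchi, E. and T. Kitagawa (2025): "Locally- but not Globally-identified SVARs," arXiv:2504.01441.

Brandt, M., J. Bruce, T. Brysiewicz, R. Krone and E. Robeva (2017): "The Degree of SO(n)," arXiv:1701.03200.

Dovonon, P. and A. R. Hall (2018): "The Asymptotic Properties of GMM and Indirect Inference under Second-order Identification," *Journal of Econometrics*, 205, 76–111.

Drton, M., R. Foygel and S. Sullivant (2011): "Global Identifiability of Linear Structural Equation Models," *Annals of Statistics*, 39, 865–886.

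Gafarov, B., M. Meier and J. L. Montiel Olea (2025): "Projection Inference for Set-identified SVARs," arXiv:2504.14106.

Gwoździewicz, J. (1999): "The Łojasiewicz Exponent of an Analytic Function at an Isolated Zero," *Commentarii Mathematici Helvetici*, 74, 364–375.

Hua, L.-K. (1949): "On the Automorphisms of a Sfield," *Proceedings of the National Academy of Sciences*, 35, 386–389.

Kollár, J. (1999): "An Effective Łojasiewicz Inequality for Real Polynomials," arXiv:math/9904161.

Pratt, J. W. (1961): "Length of Confidence Intervals," *Journal of the American Statistical Association*, 56, 549–567.

Rothenberg, T. J. (1971): "Identification in Parametric Models," *Econometrica*, 39, 577–591.

Rotnitzky, A., D. R. Cox, M. Bottai and J. Robins (2000): "Likelihood-based Inference with Singular Information Matrix," *Bernoulli*, 6, 243–284.

Rubio-Ramírez, J. F., D. F. Waggoner and T. Zha (2010): "Structural Vector Autoregressions: Theory of Identification and Algorithms for Inference," *Review of Economic Studies*, 77, 665–696.

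Sargan, J. D. (1983): "Identification and Lack of Identification," *Econometrica*, 51, 1605–1633.

Sentana, E. (2024): "Finite Underidentification," *Journal of Econometrics*, 240.

Strassen, V. (1987): "Relative Bilinear Complexity and Matrix Multiplication," *Journal für die reine und angewandte Mathematik*, 375/376, 406–443.

Sturm, J. F. (2000): "Error Bounds for Linear Matrix Inequalities," *SIAM Journal on Optimization*, 10, 1228–1248.

Yang, K. and Y. Wu (2026): "Exact Global Minimax Risk near Nonidentification," arXiv:2610.32546.

## A Appendix: Auxiliary results

Write $\Psi(A_0)=A_0'A_0$. A dot denotes a derivative along a curve.

**Lemma 1 (Computing the order).** *Let $n(n-1)/2$ independent linear restrictions on $A_0$ define an affine space $\mathcal S$, with direction space $\mathcal S_0$. Let $A_0^*$ be admissible, $\kappa\geq2$ an integer and $\Delta$ a symmetric matrix. Suppose that:*

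*(a) there is an analytic curve $A_0(\tau)\in\mathcal S$ with $A_0(0)=A_0^*$, $\dot A_0(0)\neq0$ and $\Psi(A_0(\tau))=\Psi(A_0^*)+\tau^\kappa\Delta+O(\tau^{\kappa+1})$;*

*(b) the solutions $(\xi,\gamma)\in\mathcal S_0\times\mathbb R$ of $A_0^{*\prime}\xi+\xi'A_0^*=\gamma\Delta$ form a space of dimension at most one.*

*Then Eq. (5) holds with $k=\kappa$ and with no smaller $k$, and the restrictions are locally just-identifying.*

*Proof.* Let $L$ be the derivative of $\Psi|_{\mathcal S}$ at $A_0^*$. Since $\kappa\geq2$, the pair $(\dot A_0(0),0)$ spans the space in (b). Let $\mathcal C$ be a complement of $\dot A_0(0)$ in $\mathcal S_0$. Then $(w,\gamma)\mapsto Lw+\gamma\Delta$ is injective on $\mathcal C\times\mathbb R$.

By the inverse function theorem, every $A_0\in\mathcal S$ near $A_0^*$ equals $A_0(\tau)+w$ for small $\tau$ and $w\in\mathcal C$. We have

$$\Psi(A_0)-\Psi(A_0^*)=\tau^\kappa\Delta+Lw+O\big(|\tau|^{\kappa+1}+|\tau|\,\|w\|+\|w\|^2\big).$$

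By injectivity, the norm of this difference is at least a positive multiple of $|\tau|^\kappa+\|w\|$, and hence of $\|A_0-A_0^*\|^\kappa$. Since $\Psi(A_0)=\Sigma^{-1}$ and $A_+=A_0B$, Eq. (5) follows. The curve in (a), with $B=B^*$, excludes every smaller exponent.

At $A_0(\tau)$, the derivative of $\Psi$ sends $\dot A_0(\tau)/(\kappa\tau^{\kappa-1})$ to $\Delta+O(\tau)$, and it equals $L+O(\tau)$ on $\mathcal C$. It is therefore injective for small $\tau\neq0$. Its determinant is a polynomial on $\mathcal S$, so it is injective almost everywhere. Finally, $A_0'\xi+\xi'A_0=0$ holds exactly when $\xi=(QH)'\Sigma_{tr}^{-1}$ with $H$ skew-symmetric. Injectivity is thus equivalent to Eq. (3). ∎

In Section III.1, condition (a) holds with $\kappa=2$ and $\Delta=4I_3$. With indices modulo three, the equations in (b) read $\xi_{ii}+\xi_{i,i+1}=0$ and $\xi_{ii}+\xi_{i-1,i}=2\gamma$. Summing gives $\gamma=0$, and then all the $\xi_{ii}$ are equal. The order is therefore two.

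**Lemma 2 (Perturbed squaring).**

*(i) Suppose that, for $\ell=1,\dots,M$,*

$$P_\ell(x)=x_\ell^2h_{\ell\ell}(x)+\sum_{\ell<j\leq M}x_jh_{\ell j}(x),$$

*where the $h_{\ell j}$ are analytic near $0\in\mathbb R^M$, $h_{\ell\ell}(0)=1$, and $h_{\ell j}(0)=0$ for $j>\ell$. Then Eq. (9) has an analytic curve of solutions $(x(\tau),\delta(\tau))$ through the origin, with $x_1=\tau$ and $\delta=\tau^{2^M}(1+O(\tau))$. This applies to the forms in Eq. (8).*

*(ii) For the forms in Eq. (8), there is also a solution with $x_1=1/8$ and $0\leq x_\ell\leq b_\ell\equiv\frac12\,4^{-2^{\ell-1}}$ for all $\ell\leq M+1$.*

*Proof.* (i) Put $x_\ell=\tau^{2^{\ell-1}}z_\ell$ with $z_1=1$. Dividing equation $\ell$ by $\tau^{2^\ell}$ gives

$$z_{\ell+1}=z_\ell^2h_{\ell\ell}(x)+\sum_{\ell<j\leq M}\tau^{2^{j-1}-2^\ell}z_jh_{\ell j}(x).$$

This system is analytic in $(\tau,z)$. At $\tau=0$ it reduces to $z_{\ell+1}=z_\ell^2$, which is solved by $z=(1,\dots,1)$ and has a unit triangular Jacobian in $(z_2,\dots,z_{M+1})$. The implicit function theorem gives the curve.

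(ii) We have $b_\ell^2=b_{\ell+1}/2$ and $\sum_\ell b_\ell<1/6$. Each term of $P_\ell$ other than $x_\ell^2$ multiplies a later variable by an earlier one, and the earlier ones are distinct. On the box $\{1/8\}\times\prod_{\ell=2}^M[0,b_\ell]$ we therefore have

$$0\leq P_\ell\leq b_{\ell+1}/2+b_{\ell+1}/6\leq b_{\ell+1}.$$

Brouwer's theorem gives a fixed point of $x\mapsto(1/8,P_1(x),\dots,P_{M-1}(x))$. Set $\delta=P_M(x)$. ∎

For the last lemma, let $m$ be a power of two, let $\mathbb K$ be the field with $2m$ elements, and let $\bar{\mathbb K}=\mathbb K\cup\{\infty\}$. For nonzero $\zeta\in\mathbb K$, the map $\pi_\zeta(z)=\zeta+1/z$ permutes $\bar{\mathbb K}$. Let $\Pi_\zeta$ act on real vectors indexed by $\bar{\mathbb K}$ by moving the entry at $z$ to $\pi_\zeta(z)$.

**Lemma 3 (All shifts from a short list).**

*(i) The product $\Pi_\zeta\Pi_{1/\zeta}\Pi_\zeta$ moves the entry at $z$ to $\zeta^2z$.*

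*(ii) There is a list of $4m+1$ linear forms in $(v,w)$, with coefficients in $\{0,\pm1\}$, such that for every $\zeta\neq0$ the relation $w=\Pi_\zeta v$ is equivalent to the vanishing of a subset of the list.*

*Proof.* (i) This is Hua's identity. In characteristic two, the matrices of the three fractional linear maps satisfy

$$\begin{pmatrix}\zeta&1\\1&0\end{pmatrix}\begin{pmatrix}\zeta^{-1}&1\\1&0\end{pmatrix}\begin{pmatrix}\zeta&1\\1&0\end{pmatrix}=\begin{pmatrix}\zeta&0\\0&\zeta^{-1}\end{pmatrix}.$$

(ii) The relation says that $w(\infty)=v(0)$ and that $w(\zeta+z)=v(1/z)$ for all $z\in\mathbb K$. The $2m$ characters $\chi$ of the additive group of $\mathbb K$ take values $\pm1$ and form a basis of $\mathbb R^{\mathbb K}$. The second set of equations is thus equivalent to

$$\sum_{z\in\mathbb K}\chi(z)w(z)-\chi(\zeta)\sum_{z\in\mathbb K}\chi(z)v(1/z)=0\quad\text{for all }\chi.$$

Only the sign $\chi(\zeta)$ depends on $\zeta$. List both signs for each $\chi$, together with $w(\infty)-v(0)$. ∎

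## B Appendix: Proofs

### Proof of Proposition 1: general upper bound

We use the following theorem of Gwoździewicz (1999), also stated as Theorem 2 in Kollár (1999). If a real polynomial $\Gamma$ of degree $k$ in $d$ variables has a strict local minimum $\Gamma(0)=0$, then $\Gamma(x)\geq c\|x\|^{(k-1)^d+1}$ near zero for some $c>0$.

Let $\mathcal W=\{X:\mathbf F(\phi^*)\mathrm{vec}X=\mathbf c\}$, an affine space of dimension $d$. By local identification, the quartic $\Gamma(X)=\|X'X-I_n\|^2$, in the Frobenius norm, has an isolated zero on $\mathcal W$ at $Q^*$. Hence $\Gamma(X)\geq c\|X-Q^*\|^{3^d+1}$ for nearby $X\in\mathcal W$. This is trivially true if $d=0$.

Take an admissible $(\phi,Q)$ near $(\phi^*,Q^*)$ and let $\epsilon=\|\phi-\phi^*\|$. Then

$$\mathbf F(\phi^*)\mathrm{vec}(Q-Q^*)=\big(\mathbf F(\phi^*)-\mathbf F(\phi)\big)\mathrm{vec}\,Q=O(\epsilon).$$

The projection $X$ of $Q$ on $\mathcal W$ therefore satisfies $\|X-Q\|=O(\epsilon)$ and $\Gamma(X)=O(\epsilon^2)$. It follows that $\|Q-Q^*\|=O(\epsilon^{2/(3^d+1)})$. The claim follows because $A$ is a smooth function of $(\phi,Q)$. ∎

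### Proof of Proposition 2: triangular SVARs

(i) Take $(\phi,Q)$ and $\epsilon\leq1$ as above. By Eq. (4), the $i$-th block of restrictions and orthogonality to $q_1,\dots,q_{i-1}$ confine $q_i$ to a line. Write $q_i=\bar q_i+z_iv_i$, where $\bar q_i$ is the point of the line nearest the origin and $v_i$ is a unit direction. Locally, both can be taken to be smooth functions of $(\phi,q_1,\dots,q_{i-1})$. Unit length gives $z_i^2=1-\|\bar q_i\|^2$.

Suppose these arguments are within $O(\epsilon^{2^{-(i-1)}})$ of their starred values, as is the case for $i=1$. Near $A^*$ we have $z_iz_i^*\geq0$, so

$$|z_i-z_i^*|^2\leq|z_i^2-z_i^{*2}|=O(\epsilon^{2^{-(i-1)}}).$$

By induction, $\|q_i-q_i^*\|=O(\epsilon^{2^{-i}})$ for $i\leq n-1$. For $i=n$ we have $\bar q_n=0$ and $z_n=z_n^*=\pm1$, so there is no further loss.

(ii) At $A_0=I_n$, the rows of $\tilde F_{ii}$ are $n-1$ distinct coordinate vectors, so Eq. (4) holds.

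An admissible $A_0$ with $\Sigma=I_n$ is orthogonal. The restriction $a_{11}=1$ forces its first row to be $e_1'$. Then $a_{12}=0$, so $a_{22}=1$, and so on up to row $n-1$. The normalization fixes the last row. Hence $I_n$ is globally identified.

The recursion in Section III.2 gives $s_1^2=4(\tau/2)^{2^{n-1}}(1+O(\tau))$. By Eq. (7), condition (a) of Lemma 1 holds with $\kappa=2^{n-1}$ and with $\Delta$ a positive multiple of $e_1e_1'$.

In condition (b), $\xi_{11}=0$ gives $\gamma=0$, so $\xi$ is skew-symmetric. The restrictions then force every entry above the diagonal to vanish, except $\xi_{n-1,n}$. Lemma 1 applies. ∎

### Proof of Proposition 3: restrictions across equations

With blocks of sizes $m$, $m$ and $n-2m\geq2m-1$, restrict $A_0$ to

$$A_0=\begin{pmatrix}U_1&0&X\\-Z'&U_2&Y\\ *&*&U_3\end{pmatrix}.$$

The $U_j$ are upper triangular and the starred blocks are free. Label the columns of $X$ and $Y$ by $1-m,2-m,\dots$. Set $X_{i,k-i}=Y_{k,k-i}=x_{ik}$, with zeros elsewhere, so that $(XY')_{ik}=P_{ik}(x)$. Number the entries of $Z$ like those of $x$, and set $Z_\ell=x_{\ell+1}$ for $\ell<M$ and $Z_M=0$.

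The number of free parameters is

$$m^2+m(m+1)+2m(n-2m)+\tbinom{n-2m+1}{2}=\tbinom{n+1}{2}.$$

The pattern is thus defined by $n(n-1)/2$ independent restrictions of the stated forms.

*Global identification.* If $A_0$ is orthogonal, then $U_1Z=XY'$. Entry $\ell$ of $U_1Z$ is a combination of the $x_j$ with $j>\ell$. Once these vanish, equation $\ell$ reads $x_\ell^2=0$, so backward induction gives $x=0$. Orthogonality and the positive diagonal then give $A_0=I_n$.

*Condition (a).* For small $x$, let $U_1(x)$ be upper triangular with positive diagonal and $U_1U_1'=I-XX'$. It is analytic in $x$, and $U_1(0)=I$. The functions

$$\tilde P_{ik}=(U_1^{-1}XY')_{ik}=\sum_{i'\geq i}(U_1^{-1})_{ii'}P_{i'k}$$

have the form required in Lemma 2(i). Take the resulting curve, and let $\tilde Z=\tilde P(x(\tau))$. This matrix agrees with $Z$ except that its last entry is $\delta(\tau)$.

Choose $U_2$ in the same way, with $U_2U_2'=I-\tilde Z'\tilde Z-YY'$. The rows of $(U_1,0,X)$ and $(-\tilde Z',U_2,Y)$ are then orthonormal. Complete them by Gram–Schmidt on $e_{2m+1},\dots,e_n$. This gives an analytic orthogonal matrix $\Omega(\tau)$, with $\Omega(0)=I_n$, whose last diagonal block is upper triangular.

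The matrix $A_0(\tau)=\Omega(\tau)+\delta(\tau)e_{2m}e_m'$ satisfies the restrictions. It meets condition (a) with $\kappa=2^{m^2}$ and $\Delta=e_{2m}e_m'+e_me_{2m}'$.

*Condition (b).* The restrictions give $\xi_{m,2m}=\xi_{2m,m}=0$. Hence $\gamma=0$ and $\xi$ is skew-symmetric. Its triangular blocks and its $Z$ block therefore vanish, and its starred blocks are determined by its $X$ and $Y$ blocks. Only the coordinate $x_1$ remains free. Lemma 1 applies. ∎

### Proof of Proposition 4: zero restrictions

*Step 1: A family of vectors.*

Introduce *left* nodes $\mathsf a_i,\mathsf c_i$ and *right* nodes $\mathsf b_k,\mathsf d_k,\mathsf e$, for $1\leq i,k\leq m$. Number them $1,\dots,N$, where $N=4m+1$, with $\mathsf a_1$ first. Split a vector in $\mathbb R^D$ as

$$u=(\theta,\beta,\lambda_1,\lambda_2,\lambda_3,\lambda_4,\omega).$$

The blocks $\theta$ and $\beta$ are indexed by nodes, and the other five by $\bar{\mathbb K}$. Thus $D=2N+5(2m+1)=18m+7$.

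Given $\delta\in\mathbb R$, each node $\nu$ carries a vector $u_\nu$ ranging over an affine space $\mathcal U_\nu(\delta)$, defined by three rules.

**Rule 1.** Set $\theta_\nu(\nu)=\beta_\nu(\nu)=1$. Set $\theta_\nu(\mu)=0$ for every other node $\mu$ on the same side. The entry $\beta_\nu(\mu)$ is free if $\mu<\nu$ is on the same side, and is zero for all remaining $\mu\neq\nu$.

**Rule 2.** The other entries of $\theta$ are given below. Here $w_{m+1}=\delta$, and every other symbol is a free parameter that belongs to exactly one node.

| Left $\nu$ | Right $\mu$ | $\theta_\nu(\mu)$ | $\theta_\mu(\nu)$ |
|---|---|---|---|
| $\mathsf a_i$ | $\mathsf b_k$ | $x^{\mathsf a}_{ik}$ | $-x^{\mathsf b}_{ik}$ |
| $\mathsf c_i$ | $\mathsf b_k$ | $x^{\mathsf c}_{ik}$ | $-x^{\mathsf b}_{ik}$ |
| $\mathsf c_i$ | $\mathsf d_k$ | $x^{\mathsf c}_{ik}$ | $-x^{\mathsf d}_{ik}$ |
| $\mathsf c_i$ | $\mathsf e$ | $x^{\mathsf c}_{i1}$ | $-w_i$ |
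| $\mathsf a_i$ | $\mathsf e$ | $x^{\mathsf a}_{i,m+1}$ | $-w_{i+1}$ |
| $\mathsf a_i$ | $\mathsf d_k$ | $-x^{\mathsf a}_{i,k+1}$ | $0$ |

**Rule 3.** Let $g$ generate the multiplicative group of $\mathbb K$, which has order $2m-1$. Every element of $\mathbb K$ has a square root.

- For $\mathsf a_i$, let $v$ have entry $x^{\mathsf a}_{ik}$ at $g^k$ for $k\leq m$, and zeros elsewhere. With $\zeta^2=g^{-i}$, set $\lambda_1=\Pi_\zeta v$, $\lambda_2=\Pi_{1/\zeta}\lambda_1$ and $\omega=\Pi_\zeta\lambda_2$.
- For $\mathsf d_k$, let $v$ have entry $x^{\mathsf d}_{ik}$ at $g^{-i}$ for $i\leq m$, and zeros elsewhere. With $\zeta^2=g^k$, set $\lambda_3=\Pi_\zeta v$, $\lambda_4=\Pi_{1/\zeta}\lambda_3$ and $\omega=\Pi_\zeta\lambda_4$.
- All other $\lambda$ and $\omega$ blocks are zero.

Rule 1 has $\binom{2m}{2}+\binom{2m+1}{2}=4m^2$ free parameters, and Rule 2 has $4m^2+2m$. The total is $\binom N2$.

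*Step 2: Pairwise orthogonality is equivalent to Eq. (9).*

For $\nu$ on the left and $\mu$ on the right,

$$u_\nu'u_\mu=\theta_\nu(\mu)+\theta_\mu(\nu)+\omega_\nu'\omega_\mu.$$

The last term is present only for the pairs $(\mathsf a_i,\mathsf d_k)$. The first three rows of the table therefore say that the four copies of $x_{ik}$ agree. The next two say that $w_i=x_{i1}$ and $x^{\mathsf a}_{i,m+1}=w_{i+1}$. So if cell $(i,k)$ has index $\ell$, then $x^{\mathsf a}_{i,k+1}=x_{\ell+1}$, where $x_{M+1}=\delta$.

By Lemma 3(i), $\omega_{\mathsf a_i}$ holds $x_{ik'}$ at $g^{k'-i}$, and $\omega_{\mathsf d_k}$ holds $x_{i'k}$ at $g^{k-i'}$. Since $|i'+k'-i-k|\leq2m-2$, these positions coincide exactly when $i'+k'=i+k$. Hence $\omega_{\mathsf a_i}'\omega_{\mathsf d_k}=P_{ik}(x)$, and the last row of the table gives Eq. (9).

For $\mu<\nu$ on the same side,

$$u_\nu'u_\mu=\beta_\nu(\mu)+\sum_{\mu'<\mu}\beta_\nu(\mu')\beta_\mu(\mu')+\big(\text{a quadratic form in the table entries}\big).$$

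Setting these to zero determines the free $\beta$ entries uniquely, by recursion on $\mu$. They are polynomials in the table entries with no constant or linear terms. Pairwise orthogonal families $(u_\nu)$ thus correspond one-to-one to solutions of Eq. (9).

*Step 3: A common list of linear forms.*

Let $\hat{\mathcal U}_\nu(\delta)$ be the linear span of $\mathcal U_\nu(\delta)$. Its slice $\theta(\nu)=1$ is $\mathcal U_\nu(\delta)$. Each span is defined by the vanishing of some coordinates of $u$ and of some forms from the following list.

Rule 1 needs the $N$ forms $\theta(\nu)-\beta(\nu)$.

Rule 2 needs another $N$ forms:

- For all the $\mathsf a$ nodes: $\theta(\mathsf d_k)+\theta(\mathsf b_{k+1})$ for $k<m$, and $\theta(\mathsf d_m)+\theta(\mathsf e)$.
- For all the $\mathsf b$ nodes: $\theta(\mathsf a_i)-\theta(\mathsf c_i)$ for $i\leq m$.
- For all the $\mathsf c$ nodes: $\theta(\mathsf b_k)-\theta(\mathsf d_k)$ for $k\leq m$, and $\theta(\mathsf e)-\theta(\mathsf b_1)$.
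- For $\mathsf e$: $\theta(\mathsf a_i)-\theta(\mathsf c_{i+1})$ for $i<m$, and $\theta(\mathsf a_m)+\delta\,\theta(\mathsf e)$.

In Rule 3, every $\mathsf a$ node has $v(g^k)=\theta(\mathsf b_k)$, and every $\mathsf d$ node has $v(g^{-i})=-\theta(\mathsf c_i)$. Only $\zeta$ varies within each group. Six copies of the list in Lemma 3(ii) therefore suffice, which adds $6N$ forms.

The list has $8N$ members, and $D+8N=50m+15\leq n$. Let $V(\delta)$ be the $D\times(n-D)$ matrix whose columns are their coefficient vectors, padded with zero columns. Define

$$G(\delta)=\begin{pmatrix}I_D&V(\delta)\\0&I_{n-D}\end{pmatrix},\qquad G=G(0).$$

Both $G$ and $G^{-1}$ have entries in $\{0,\pm1\}$. Since $\delta$ appears in just one entry, $G(\delta)=(I_n+\delta E)G$, where $E$ has a single one in its upper right block and zeros elsewhere.

For each $\nu$, choose an index set $J_\nu$ such that the corresponding columns of $(I_D,V(\delta))$ form a basis of $\hat{\mathcal U}_\nu(\delta)^\perp$. The choice can be made independently of $\delta$. Indeed, only node $\mathsf e$ involves $\delta$, and its forms are always independent: each fixes a different coordinate in terms of $\theta(\mathsf e)$ and the free parameters. By Step 1,

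$$\sum_\nu|J_\nu|=ND-N-\tbinom N2.$$

*Step 4: The SVAR.*

Impose $a_{ij}=0$ in the following cases:

$$i\leq N,\ j\in J_i;\qquad\quad N<j<i\leq D;\qquad\quad i>D,\ j<i.$$

No diagonal entry is restricted, since $\theta_\nu(\nu)=1$ implies $\nu\notin J_\nu$. The number of zeros is

$$\Big[ND-\tbinom{N+1}{2}\Big]+\tbinom{D-N}{2}+\Big[\tbinom n2-\tbinom D2\Big]=\tbinom n2.$$

Suppose $A_0$ is admissible and $A_0'A_0=G(\delta)'G(\delta)$. Then $\Omega=A_0G(\delta)^{-1}$ is orthogonal. Because $G(\delta)^{-1}$ is unit upper triangular, each row $i>D$ of $\Omega$ vanishes to the left of the diagonal and has a positive diagonal entry. Working up from the last row gives $\Omega=\mathrm{diag}(\Omega_1,I_{n-D})$.

The first $D$ rows of $A_0$ are thus $\Omega_1(I_D,V(\delta))$. For $\nu\leq N$, the zeros and the normalization say that row $\nu$ of $\Omega_1$ is $u_\nu'/\|u_\nu\|$ for some $u_\nu\in\mathcal U_\nu(\delta)$. These vectors are pairwise orthogonal, so they come from a solution of Eq. (9).

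Conversely, take a solution of Eq. (9) for which the $N\times N$ matrix $(\theta_\nu(\mu))$ is invertible. Then $u_1,\dots,u_N,e_{N+1},\dots,e_D$ is a basis of $\mathbb R^D$. The zeros in rows $N+1,\dots,D$ say that, for $N<j\leq D$, the vector $e_j$ lies in the span of the first $j$ rows of $\Omega_1$. With the positive diagonal, this holds exactly when $\Omega_1$ is the Gram–Schmidt orthonormalization of that basis. The solution therefore yields exactly one admissible $A_0$.

The upper left $D\times D$ block of $A_0^{-1}$ is $\Omega_1'$. In particular, the impact response of variable $\mathsf b_1$ to shock $\mathsf a_1$ is

$$\eta=x_1/\|u_{\mathsf a_1}\|.\tag{10}$$

For $\delta=0$, the only solution of Eq. (9) is $x=0$, and it has $(\theta_\nu(\mu))=I_N$. Hence exactly one admissible $A_0^*$ has $\Psi(A_0^*)=G'G$. This proves global identification.

*Step 5: The order.*

Insert the curve of Lemma 2(i) into Step 4. For small $\tau$, this gives an analytic admissible curve with

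$$\Psi(A_0(\tau))=G'(I+\delta(\tau)E)'(I+\delta(\tau)E)G.$$

Its velocity at zero is nonzero by Eq. (10). Condition (a) of Lemma 1 holds with $\kappa=2^{m^2}$ and $\Delta=G'(E+E')G$.

For condition (b), take a solution $(\xi,\gamma)$ and put

$$\Omega(\epsilon)=(A_0^*+\epsilon\xi)\,G(\epsilon\gamma)^{-1}.$$

This matrix is orthogonal up to $O(\epsilon^2)$, so $H=\dot\Omega(0)\Omega(0)'$ is skew-symmetric. Rows $i>D$ of $\dot\Omega(0)$ vanish to the left of the diagonal. The same holds for $H$, because $\Omega(0)=\mathrm{diag}(\Omega_1^*,I)$. By skew-symmetry, $H$ and $\dot\Omega(0)$ vanish outside the upper left $D\times D$ block.

Divide each of the first $N$ rows of this block of $\Omega(\epsilon)$ by its diagonal entry. Up to $O(\epsilon^2)$, the resulting vectors lie in $\mathcal U_\nu(\epsilon\gamma)$ and are pairwise orthogonal. Their derivatives therefore satisfy the equations of Step 2, linearized at $x=0$. Since each $P_\ell$ is quadratic, these give

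$$\dot x_2=\dots=\dot x_M=\gamma=0,$$

and they determine every $\dot u_\nu$ from $\dot x_1$.

Suppose that $\dot x_1=0$ as well. Then every $\dot u_\nu$ vanishes. The rows of $\Omega(\epsilon)$ have unit length to first order, so the first $N$ rows of $\dot\Omega(0)$ vanish. Thus $H$ is supported on the diagonal block with indices $N+1,\dots,D$.

On that block, $\dot\Omega(0)=H\Omega(0)$ is upper triangular, and $\Omega(0)$ is upper triangular and invertible. So $H$ is both upper triangular and skew-symmetric, which gives $H=0$ and $\xi=0$. The linear map $(\xi,\gamma)\mapsto\dot x_1$ is therefore injective, and condition (b) holds. Lemma 1 completes the proof of (i) and (ii).

*Step 6: The finite-sample bound.*

Take the solution in Lemma 2(ii). Each $x_\ell$ occurs at most three times in any $\theta_\nu$, and $\sum_\ell x_\ell<1/6$. The matrix $(\theta_\nu(\mu))$ is thus strictly diagonally dominant, and Step 4 gives an admissible $\tilde A$, with $B=B^*$.

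Node $\mathsf a_1$ has no free $\beta$ entries, and each $x_\ell$ occurs at most five times in its vector. Hence $\|u_{\mathsf a_1}\|^2\leq2+5/36<9/4$. Eq. (10) gives $\eta(\tilde A)>1/12$, whereas $\eta(A^*)=0$.

Since $\det(I+\delta E)=1$, the Kullback–Leibler divergence per observation is

$$\tfrac12\big[\mathrm{tr}\big((I+\delta E)'(I+\delta E)\big)-n\big]=\delta^2/2,\qquad\text{where }\delta\leq\tfrac12\,4^{-\kappa}.$$

By Pinsker's inequality, the total variation distance between the two sample laws is at most $\sqrt T\,4^{-\kappa}/4$. This is at most $1/4$ when $T\leq16^\kappa$, which proves (iii). ∎

### Proof of Proposition 5: attainable rates

(i) The Wald ellipsoid has asymptotic coverage $\alpha$ uniformly near a stable Gaussian VAR, and projection inherits this coverage (Gafarov, Meier and Montiel Olea, 2025, Section 3.2 and Theorem 3.1). Under $A^*$, the ellipsoid lies within $O_p(T^{-1/2})$ of $\phi^*$.

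By compactness, every $A\in\Theta$ with $\phi(A)$ close enough to $\phi^*$ lies in one of the finitely many neighborhoods where Eq. (5) holds. The rate follows because $\eta$ is locally Lipschitz.

(ii) Global identification and Lemma 1 show that part (i) applies with $k=\kappa$. Let $A(\tau)$ be the curve used in Lemma 1, with $B=B^*$. Since $\dot A_0(0)\neq0$, some entry $\eta$ of $A_0(\tau)^{-1}$ has a nonzero derivative at zero.

Along the curve, only $\Sigma$ changes in the reduced form, and it changes by $O(|\tau|^\kappa)$. The divergence between the sample laws at $A(\tau)$ and $A^*$ is thus $O(T\tau^{2\kappa})$.

Let $\tau_T=c_0T^{-1/(2\kappa)}$. For small $c_0>0$ and large $T$, all the points $A(\tau)$ with $0\leq\tau\leq\tau_T$ lie in $\Theta_T$, and their laws are within $\alpha/4$ of one another in total variation. Put $A_T=A(\tau_T)$. This point satisfies Eq. (3), as shown in the proof of Lemma 1. The responses along the arc fill the interval $I_T$ between $\eta(A^*)$ and $\eta(A_T)$, whose length is at least $c_1\tau_T$ for some $c_1>0$.

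For large $T$, a locally valid set covers each $z\in I_T$ with probability at least $3\alpha/4$ under the point that generates $z$. It therefore covers $z$ with probability at least $\alpha/2$ under both $A^*$ and $A_T$. Under either law, Fubini's theorem gives

$$\mathbb E\,|CS_T|\geq\int_{I_T}\Pr(z\in CS_T)\,dz\geq\alpha c_1\tau_T/2.$$

Finally, the identified set at $\phi^*$ is $\{\eta(A^*)\}$, while the one at $\phi(A_T)$ contains $\eta(A_T)$. Their Hausdorff distance is at least $c_1\tau_T$, so no estimate is at distance less than $c_1\tau_T/2$ from both. The two laws are within $1/4$ in total variation. The two failure probabilities therefore sum to at least $3/4$, and one of them is at least $3/8$. ∎
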